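# On exact thresholds for the subdifferential chain rule of tensor factorization and beyond

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how large the latent dimension $d$ of a multilinear model must be for the Clarke subdifferential chain rule to hold as an equality at every point and for every locally Lipschitz loss. For the CP factorization of complex tensors of any order $k\ge2$ and any format $n_1\le\dots\le n_k$, we prove that this happens if and only if $d\ge n_2\cdots n_k+n_1-1$. The proof rests on an exact formula for the dimension of the variety of tensors of bounded geometric rank. Over the reals, we prove an open mapping theorem for sums of harmonic mappings. It shows that one latent dimension per output suffices for all multiaffine factorization models, whatever their order and data. For generalized matrix factorization and several related models, this condition is also necessary. The exact threshold for real CP factorization with $k\ge3$ and $n_1\ge2$ is left open.

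**Keywords:** subdifferential chain rule, local surjection property, CP factorization, geometric rank, harmonic mappings, factorization machine

**Mathematics Subject Classification (2020):** 14N07, 15A69, 49J52, 49J53, 90C26

## 1 Introduction

When a nonsmooth loss is composed with a smooth model, the formal chain rule may produce vectors that are not Clarke subgradients. This cannot happen at points where the model has the local surjection property, that is, where it maps neighborhoods onto neighborhoods [2, Theorem 2.3.10]. The same property sends local minimizers in the parameters to local minimizers of the loss [4, 5]. One would therefore like to know how much overparameterization makes it hold everywhere.

Guan and So [1] gave sufficient conditions for matrix factorization (MF) and the factorization machine (FM). For MF, a pointwise characterization is due to Behrends [3]; see also [4, Proposition 7]. It yields the threshold $n_1+n_2-1$. These arguments use changes of basis in the latent space, which are unavailable in higher order. For the CANDECOMP/PARAFAC (CP) factorization, Guan and So proved local surjectivity at the origin and conjectured that some latent dimension gives it everywhere [1, Section 3.4]. They identified the same obstacle for higher-order and neural FMs.

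We prove two main results.

The first is the exact threshold for complex CP factorization in all orders and formats (Theorem 3.7). For $n_1\le\dots\le n_k$, local surjectivity and the chain rule hold everywhere if and only if
$$d\ \ge\ d^\star:=n_2\cdots n_k+n_1-1. \tag{1}$$
This is the MF threshold of the most unbalanced flattening, although the CP factorization has far fewer parameters than that MF. We derive it by computing the dimension of the set of tensors of geometric rank at most $g$ (Theorem 3.6). Geometric rank was introduced by Kopparty, Moshkovitz and Zuiddam [6], and tensors for which it is small or nonmaximal are studied in [8, 9]. In order three, its comparison with slice rank [7] determines this dimension up to a constant factor. To our knowledge, the exact value is new.

The second result is over the reals (Theorem 3.10). If the range of a harmonic mapping into $\mathbb R^m$ lies in no affine hyperplane, then the sum of $m$ copies of it, in separate variables, is locally surjective everywhere. Multiaffine mappings are harmonic, so this covers real CP factorization and higher-order and neural FMs, with no condition on the supports of the data. In particular, it confirms the conjecture in [1]. It also gives the exact threshold for generalized MF, which corrects [1, Proposition 3.18].

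Open mapping theorems of second and third order [12, Chapter 20], [13] impose nondegeneracy conditions on the derivatives at the point of interest. Ours has no such condition. Its proof adapts the barrier argument behind E. Hopf's strong maximum principle [19, Chapter 3]. Harmonicity has been used before to exclude local minima of particular training objectives [14].

Section 2 fixes the notation and the models. Section 3 treats the lower bound, the complex case, the real case and the neural models, in that order. Section 4 states what remains open.

## 2 Notation and preliminaries

### 2.1 Notation

We write $[n]=\{1,\dots,n\}$, $\mathbb B$ for the closed unit ball, and $\boldsymbol J_{\mathcal F}$ for the Jacobian of a mapping $\mathcal F$. Dimensions of complex vector spaces and varieties are taken over $\mathbb C$. When subdifferentials are involved, $\mathbb C$ is identified with $\mathbb R^2$. For vector spaces $A$ and $B$ whose elements can be multiplied, $AB$ is the span of all products.

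A polynomial mapping is *multiaffine* if it has degree at most one in each scalar variable. A mapping is *harmonic* if each component has zero Laplacian. Harmonic mappings are real analytic.

### 2.2 Generalized differentiation theory

For a locally Lipschitz function $f$, the Clarke subdifferential $\partial_Cf(\boldsymbol x)$ is the convex hull of all limits of gradients at points tending to $\boldsymbol x$.

**Definition 2.1.** Let $\mathcal F$ be a $C^1$ mapping between Euclidean spaces. It is *locally surjective* at $\boldsymbol x$ if $\mathcal F(\boldsymbol x+t\mathbb B)$ is a neighborhood of $\mathcal F(\boldsymbol x)$ for every $t>0$. It *satisfies the chain rule* at $\boldsymbol x$ if
$$\partial_C(\ell\circ\mathcal F)(\boldsymbol x)=\boldsymbol J_{\mathcal F}(\boldsymbol x)^{\mathrm T}\,\partial_C\ell(\mathcal F(\boldsymbol x))\quad\text{for every locally Lipschitz }\ell.$$

The two notions almost coincide. An analogous statement for local minimizers is [5, Theorem 2.3].

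**Proposition 2.2.** *Local surjectivity at $\boldsymbol x$ implies the chain rule at $\boldsymbol x$. The converse holds if $\boldsymbol J_{\mathcal F}(\boldsymbol x)\ne\boldsymbol O$.*

*Proof.* The first claim is [2, Theorem 2.3.10]. Suppose local surjectivity fails. Then, for some $t>0$, there are points $\boldsymbol y_i\to\mathcal F(\boldsymbol x)$ outside the compact set $\mathcal F(\boldsymbol x+t\mathbb B)$. After passing to a subsequence, choose pairwise disjoint balls $\boldsymbol y_i+\rho_i\mathbb B$ that miss this set. The function
$$\ell(\boldsymbol y)=\sum_i\max\{\rho_i-\|\boldsymbol y-\boldsymbol y_i\|,0\}$$
is $1$-Lipschitz, and every unit vector occurs as its gradient in each ball. Hence $\partial_C\ell(\mathcal F(\boldsymbol x))=\mathbb B$, whereas $\ell\circ\mathcal F$ vanishes near $\boldsymbol x$. ∎

### 2.3 Prototypical examples

Fix $k\ge2$ and $n_1\le\dots\le n_k$, and put
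$$n:=n_1,\qquad M:=n_2\cdots n_k,$$
so that $d^\star=M+n-1$. Over $\mathbb R$ or $\mathbb C$, the CP mapping with latent dimension $d\ge1$ is
$$\mathcal H_{\rm CP}\big((\boldsymbol x_{r,j})_{r\in[d],\,j\in[k]}\big):=\sum_{r=1}^d\boldsymbol x_{r,1}\otimes\dots\otimes\boldsymbol x_{r,k},$$
where $\boldsymbol x_{r,j}$ has length $n_j$. It is an instance of an *additive model*
$$\Phi_d(\boldsymbol\theta_1,\dots,\boldsymbol\theta_d):=\phi(\boldsymbol\theta_1)+\dots+\phi(\boldsymbol\theta_d), \tag{2}$$
in which $\boldsymbol\theta_r$ collects the $r$-th latent coordinate of every factor. We call $\phi$ the *unit*. The following models from [1] are also additive, with multiaffine units.

- The FM of order $q$ on samples $\boldsymbol z_1,\dots,\boldsymbol z_N\in\mathbb R^{d_0}$ has unit $\psi_q(\boldsymbol p):=(\langle\boldsymbol p^{(q)},\boldsymbol z_i^{(q)}\rangle)_{i\in[N]}$. Here $\boldsymbol z^{(q)}:=(\prod_{j\in S}z_j)_{S\subseteq[d_0],\,|S|=q}$.
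- The preactivations of a neural FM with $H$ hidden neurons have unit $(\boldsymbol a,\boldsymbol p)\mapsto\boldsymbol a\otimes\psi_2(\boldsymbol p)$, where $\boldsymbol a\in\mathbb R^H$.
- The preactivations of a generalized MF with a set $\Omega$ of observed pairs have unit $(a,\boldsymbol p,\boldsymbol q)\mapsto(ap_iq_j)_{(i,j)\in\Omega}$.

### 2.4 Geometric tools

We freely use Chevalley's theorems on constructible sets and fiber dimension, and generic smoothness in characteristic zero. We also need the following classical results.

**Fact 2.3.**

(a) (Remmert; see [15, Chapter V].) A holomorphic mapping $\mathbb C^a\to\mathbb C^b$ whose nonempty fibers all have dimension $a-b$ is open.

(b) ([16, Chapter 15].) A proper polynomial ideal and its initial ideal under a monomial order have the same height. Hence, if that height is $c$, there are $c$ variables such that the leading monomial of every nonzero element of the ideal is divisible by one of them.

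(c) ([17].) The points near which a real analytic set is an analytic submanifold are dense in that set.

(d) (Rado [18].) If subspaces $E_1,\dots,E_m$ of a vector space satisfy $\dim\sum_{r\in I}E_r\ge|I|$ for all $I\subseteq[m]$, then there are linearly independent vectors $\boldsymbol v_r\in E_r$, $r\in[m]$.

## 3 Local surjection property and subdifferential chain rule

### 3.1 A failure of the chain rule below the threshold

**Proposition 3.1.** *Over $\mathbb R$ or $\mathbb C$, if $d<d^\star$, then there is a point at which $\mathcal H_{\rm CP}$ is not locally surjective and does not satisfy the chain rule.*

*Proof.* Since $1\le d<d^\star$, we have $M\ge2$. Put $a=\min\{d,M-1\}\ge1$, so that $d-a\le n-1$. Write $\boldsymbol u_r=\boldsymbol x_{r,2}\otimes\dots\otimes\boldsymbol x_{r,k}$. We choose the point as follows.

- For $r\le a$, take $\boldsymbol x_{r,1}=\boldsymbol0$, and let the $\boldsymbol u_r$ be distinct standard basis tensors.
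- For $r>a$, take $\boldsymbol x_{r,1}=\boldsymbol e_{r-a}$ and $\boldsymbol u_r=\boldsymbol0$.

The mapping vanishes at this point, and its Jacobian is nonzero because $\boldsymbol u_1\ne\boldsymbol0$.

Let $\boldsymbol u^\star$ be a standard basis tensor other than $\boldsymbol u_1,\dots,\boldsymbol u_a$. At all nearby parameters, both families $(\boldsymbol u_1,\dots,\boldsymbol u_a,\boldsymbol u^\star)$ and $(\boldsymbol x_{a+1,1},\dots,\boldsymbol x_{d,1},\boldsymbol e_n)$ remain linearly independent. For such parameters, choose linear functionals $\alpha,\beta$ with
$$\alpha(\boldsymbol e_n)=\beta(\boldsymbol u^\star)=1,\qquad\alpha(\boldsymbol x_{r,1})=0\ \ (r>a),\qquad\beta(\boldsymbol u_r)=0\ \ (r\le a).$$
Then $\alpha\otimes\beta$ annihilates every summand. Thus $\varepsilon\,\boldsymbol e_n\otimes\boldsymbol u^\star$ is not attained nearby for any $\varepsilon\ne0$. Proposition 2.2 completes the proof. ∎

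**Remark 3.2.** In the format $1\times n_2\times n_3$, [1, Proposition 3.18] asserts local surjectivity everywhere for $d\ge n_2+n_3+\min\{n_2,n_3\}$. Proposition 3.1 contradicts this, for example when $n_2=n_3=4$ and $d=12$. The argument in [1] is valid where the first factor has no zero entry. The perturbation used there to reach this case changes the value of the mapping.

### 3.2 Tensors of bounded geometric rank

We now work over $\mathbb C$. Let $\mathbb U=\mathbb C^{n_2}\times\dots\times\mathbb C^{n_k}$ and $s=\dim\mathbb U$. The coordinates of the factor $\mathbb C^{n_j}$ are the *variables of mode $j$*, for $2\le j\le k$. Let $\mathbb S$ be the $M$-dimensional space of multilinear forms on $\mathbb U$, and write $V(\cdot)$ for a common zero set in $\mathbb U$.

A tensor of format $n_1\times\dots\times n_k$ can be viewed as a tuple $\boldsymbol\lambda\in\mathbb S^n$. Its *geometric rank* [6] is
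$$\operatorname{GR}(\boldsymbol\lambda):=\operatorname{codim}V(\boldsymbol\lambda)\in\{0,\dots,n\}.$$

To count tensors of given geometric rank, we show that the more multilinear equations a variety has, the fewer deformations it admits. We begin with a variant of H. Hopf's inequality $\dim AB\ge\dim A+\dim B-1$, in the spirit of Ruzsa's sumset inequality [20].

**Lemma 3.3.** *Let $\mathbb F$ be the field of rational functions over $\mathbb C$ in finitely many variables. Let $A\ne0$ be a finite-dimensional $\mathbb C$-subspace of $\mathbb F$, and let $B$ be a finite-dimensional $\mathbb C$-subspace of an $\mathbb F$-vector space. If $B$ contains $\delta$ elements that are linearly independent over $\mathbb F$, then*
$$\dim AB\ge\dim B+\delta(\dim A-1).$$

*Proof.* By increasing $\delta$, we may assume that these elements form a basis of the $\mathbb F$-span of $B$.

If $\delta=1$, we may clear denominators and regard $A$ and $B$ as spaces of polynomials. Let $a_1<\dots<a_p$ and $b_1<\dots<b_q$ be their leading monomials, where $p=\dim A$ and $q=\dim B$. Then
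$$a_1b_1<\dots<a_1b_q<a_2b_q<\dots<a_pb_q$$
are $p+q-1$ leading monomials of $AB$.

In general, let $E_u$ be the $\mathbb F$-span of the first $u$ basis elements, and let $B_u\ne0$ be the image of $B\cap E_u$ in $E_u/E_{u-1}$. The image of $AB\cap E_u$ in this quotient contains $AB_u$. Apply the first case to each $B_u$ and sum over $u\in[\delta]$. ∎

For the next two lemmas, fix an irreducible variety $\mathbb W\subseteq\mathbb U$ of codimension $g$, where $1\le g<n$. We use the following notation.

- $\mathbb I\subseteq\mathbb S$ is the space of forms vanishing on $\mathbb W$, and $h=\dim\mathbb I$. We regard $\overline{\mathbb S}=\mathbb S/\mathbb I$ as a space of functions on $\mathbb W$.
- $\mathbb I_0\subseteq\mathbb I$ consists of the forms whose first partial derivatives all vanish on $\mathbb W$, and $h_0=\dim\mathbb I_0$.
- $\pi_j$ is the projection that forgets mode $j$. We let $c_j$ be the codimension of the closure of $\pi_j(\mathbb W)$, and put $c=\min_jc_j$.

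At a general point of $\mathbb W$, the tangent space $T$ satisfies
$$\dim L_j=n_j-g+c_j,\qquad\text{where }L_j:=T\cap\mathbb C^{n_j}=\ker(\pi_j|_T). \tag{3}$$
Since $T\ne\mathbb U$, some $L_j$ is a proper subspace of $\mathbb C^{n_j}$. Therefore
$$c\le g-1. \tag{4}$$

**Lemma 3.4.** *If $h_0>0$, then $(n-1)h_0\le c(h-n)$.*

*Proof.* Fix a monomial order. Let $\mathcal M$ and $\mathcal M_0$ be the sets of leading monomials of $\mathbb I$ and $\mathbb I_0$. They have $h$ and $h_0$ elements, respectively.

Suppose $f\in\mathbb I_0$ has leading monomial $t\mu$, where $t$ is a variable. Then $\partial_tf$ vanishes on $\mathbb W$, has leading monomial $\mu$, and involves no variable of the mode of $t$. Hence $t'\partial_tf\in\mathbb I$ for every variable $t'$ of that mode. This proves:

$(\ast)$ Replacing one variable in a member of $\mathcal M_0$ by any variable of the same mode gives a member of $\mathcal M$.

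Choose $j$ with $c_j=c$. When $t$ is of mode $j$, the derivative $\partial_tf$ lies in the ideal of $\pi_j(\mathbb W)$. By Fact 2.3(b), there are $c$ variables, none of mode $j$, such that every member of $\mathcal M_0$ is divisible by one of them. In particular, $c\ge1$.

Partition the monomials of $\mathbb S$ into $n_j$ layers according to their variable of mode $j$. Suppose a layer contains $x$ members of $\mathcal M_0$ and $y$ members of $\mathcal M$. We claim that
$$c(y-1)\ge(n-1)x.$$
If $x=0$, this holds because $(\ast)$ and $h_0>0$ give $y\ge1$. If $x\ge1$, one of the $c$ variables divides at least $\lceil x/c\rceil$ of the $x$ monomials. Replacing it by each variable of its mode gives at least $n\lceil x/c\rceil$ distinct members of $\mathcal M$ in the same layer. Thus $y-1\ge(n-1)\lceil x/c\rceil$, as claimed.

Summing over the layers gives $c(h-n_j)\ge(n-1)h_0$, and $n_j\ge n$. ∎

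**Lemma 3.5.** *Let $\mathbb D$ be the space of linear mappings $\varphi:\mathbb I\to\overline{\mathbb S}$ of the form*
$$\varphi(f)=\sum_t\nu_t\cdot(\partial_tf)|_{\mathbb W},$$
*where $t$ ranges over all variables and the $\nu_t\in\mathbb C(\mathbb W)$ do not depend on $f$. Then*
$$\dim\mathbb D+nh\le g(M+n-g).$$

*Proof.* **Step 1: a pairing.** Consider the Jacobian matrix of a basis of $\mathbb I$ over the function field $\mathbb C(\mathbb W)$. Its rank $e$ is at most $g$, since its rows annihilate the tangent spaces of $\mathbb W$. Choose variables $t_1,\dots,t_e$ whose columns form a basis of its column space, and define
$$A:=\{(\partial_{t_1}f,\dots,\partial_{t_e}f)|_{\mathbb W}:f\in\mathbb I\},$$
$$B:=\Big\{\boldsymbol\nu\in\mathbb C(\mathbb W)^e:\sum_i\nu_ia_i\in\overline{\mathbb S}\ \text{ for all }\boldsymbol a\in A\Big\}.$$
Then $\dim A=h-h_0$ and $B\cong\mathbb D$.

Choose a smooth point $\boldsymbol w^0\in\mathbb W$ such that:

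- every block of $\boldsymbol w^0$ is nonzero, which is possible because $g<n$;
- every $\pi_j|_{\mathbb W}$ has its generic rank near $\boldsymbol w^0$, so that (3) holds;
- the values of the elements of $A$ at $\boldsymbol w^0$ span $\mathbb C^e$.

By the last condition and Cramer's rule, $B$ is finite-dimensional and its elements are regular at $\boldsymbol w^0$.

**Step 2: splitting the pairing.** The *initial form* of a nonzero tuple of holomorphic germs on $\mathbb W$ at $\boldsymbol w^0$ is the lowest-degree nonzero homogeneous part of its Taylor expansion, with the same degree used for all entries. It is a tuple of polynomials on $T=T_{\boldsymbol w^0}\mathbb W$. For a finite-dimensional space $E$ of tuples, let $\operatorname{in}E$ be the span of its initial forms. Filtering by order of vanishing shows that $\dim\operatorname{in}E=\dim E$.

The pairing of two initial forms is either zero or the initial form of the pairing. Hence $\operatorname{in}A$ and $\operatorname{in}B$ pair into $\operatorname{in}\overline{\mathbb S}$. For $i\in[e]$, set
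$$A_i:=\{a_i:\boldsymbol a\in\operatorname{in}A,\ a_u=0\text{ for all }u>i\},$$
$$B_i:=\{\nu_i:\boldsymbol\nu\in\operatorname{in}B,\ \nu_u=0\text{ for all }u<i\}.$$
It follows that
$$\sum_i\dim A_i=h-h_0,\qquad\sum_i\dim B_i=\dim\mathbb D,\qquad A_iB_i\subseteq\operatorname{in}\overline{\mathbb S}. \tag{5}$$
Moreover, $\operatorname{in}A$ contains all constant tuples, so $1\in A_i$ for every $i$.

**Step 3: using multilinearity.** Fix $i$, and let $j$ be the mode of $t_i$. Each $\partial_{t_i}f$ is constant on the fibers of $\pi_j|_{\mathbb W}$. By the constant rank theorem, this mapping is a linear projection with kernel $L_j$ in suitable local coordinates. Consequently, $A_i$ lies in the field $\mathbb F$ of rational functions on $T/L_j$.

If $\xi$ is a linear form of mode $j$, then $\xi\,\partial_{t_i}f\in\mathbb S$ for all $f\in\mathbb I$. Thus $\xi\boldsymbol e_i\in B$. Taking $\xi(\boldsymbol w^0)\ne0$ shows that $1\in B_i$. The forms with $\xi(\boldsymbol w^0)=0$ make up a hyperplane in the dual of $\mathbb C^{n_j}$. Among them we can therefore find $\dim L_j-1$ whose restrictions to $L_j$ are linearly independent. Their restrictions to $T$ lie in $B_i$ and, together with $1$, are linearly independent over $\mathbb F$.

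By (3), $\dim L_j\ge n-g+c$. Lemma 3.3 thus applies with $\delta=n-g+\gamma$, for either $\gamma=0$ or $\gamma=c$. Together with (5), it gives
$$\dim B_i\le M-h-\delta(\dim A_i-1).$$

**Step 4: summation.** Summing over $i$ and using $e\le g$, we obtain
$$\dim\mathbb D\le g(M-h+\delta)-\delta(h-h_0).$$
Equivalently,
$$\dim\mathbb D+nh\le g(M+n-g)-\gamma(h-g)+\delta h_0.$$
If $h_0=0$, take $\gamma=0$. Otherwise take $\gamma=c$. Then (4) and Lemma 3.4 give
$$\delta h_0\le(n-1)h_0\le c(h-n)\le c(h-g).$$
In both cases the claim follows. ∎

**Theorem 3.6.** *For every $0\le g\le n$,*
$$\dim\{\boldsymbol\lambda\in\mathbb S^n:\operatorname{GR}(\boldsymbol\lambda)\le g\}=g(M+n-g).$$

*Proof.* If the entries of $\boldsymbol\lambda$ span a space of dimension at most $g$, then $\operatorname{GR}(\boldsymbol\lambda)\le g$. These tuples are the $n\times M$ matrices of rank at most $g$, which proves the lower bound.

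The right-hand side is nondecreasing for $0\le g\le n$. It therefore suffices to bound the dimension of the constructible set $\mathbb Y_g:=\{\operatorname{GR}=g\}$. The cases $g=0$ and $g=n$ are immediate, so let $1\le g<n$.

Let $\mathbb G_h$ be the set of $h$-dimensional subspaces $\mathbb I\subseteq\mathbb S$ that are maximal under inclusion subject to $\operatorname{codim}V(\mathbb I)=g$. It is a constructible subset of the Grassmannian. Every member of $\mathbb Y_g$ lies in $\mathbb I^n$ for some such subspace, so
$$\dim\mathbb Y_g\le\max_{h:\,\mathbb G_h\ne\varnothing}(\dim\mathbb G_h+nh). \tag{6}$$

Fix $h$, and take a smooth irreducible locally closed subset $\mathbb G\subseteq\mathbb G_h$ of full dimension. All fibers of the projection
$$\{(\mathbb I,\boldsymbol w)\in\mathbb G\times\mathbb U:\boldsymbol w\in V(\mathbb I)\}\longrightarrow\mathbb G$$
have dimension $s-g$. Its source therefore has an irreducible component of dimension $\dim\mathbb G+s-g$ that dominates $\mathbb G$. By generic smoothness, the projection is a submersion on a nonempty smooth Zariski open subset of this component.

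Fix $\mathbb I$ in the image of this open subset, and let $\mathbb W$ be the closure of an irreducible component of its fiber over $\mathbb I$. Then $\mathbb W\subseteq V(\mathbb I)$ has codimension $g$. By maximality, $\mathbb I$ is the space of all forms in $\mathbb S$ vanishing on $\mathbb W$.

A tangent vector to $\mathbb G$ at $\mathbb I$ is a linear mapping $\varphi:\mathbb I\to\mathbb S/\mathbb I$. At a general $\boldsymbol w\in\mathbb W$, it lifts to a tangent vector $(\varphi,\dot{\boldsymbol w})$ of the incidence variety. Differentiating the incidence condition gives
$$\varphi(f)(\boldsymbol w)+\sum_t\dot w_t\,\partial_tf(\boldsymbol w)=0\quad\text{for all }f\in\mathbb I.$$
Thus appending the column $(\varphi(f))_f$ to the Jacobian matrix does not increase its rank at general points of $\mathbb W$. The same then holds over $\mathbb C(\mathbb W)$, which means that $\varphi\in\mathbb D$. Hence $\dim\mathbb G_h\le\dim\mathbb D$, and (6) and Lemma 3.5 finish the proof. ∎

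### 3.3 Local surjection property, subdifferential chain rule of complex CP factorization

**Theorem 3.7.** *Over $\mathbb C$, the following are equivalent for every order $k\ge2$ and every format $n_1\le\dots\le n_k$:*

1. *$d\ge n_2\cdots n_k+n_1-1$;*
2. *$\mathcal H_{\rm CP}$ is locally surjective everywhere;*
3. *$\mathcal H_{\rm CP}$ satisfies the chain rule everywhere.*

*Proof.* By Propositions 2.2 and 3.1, it remains to show that 1 implies 2. Write $\boldsymbol w_r=(\boldsymbol x_{r,2},\dots,\boldsymbol x_{r,k})\in\mathbb U$. We compare the zero fiber $Z_0:=\mathcal H_{\rm CP}^{-1}(\boldsymbol0)$ with
$$\Gamma:=\{(\boldsymbol\lambda,\boldsymbol w_1,\dots,\boldsymbol w_d)\in\mathbb S^n\times\mathbb U^d:\boldsymbol w_1,\dots,\boldsymbol w_d\in V(\boldsymbol\lambda)\}.$$

Both varieties project to $\mathbb U^d$. Consider the stratum on which the $d$ tensors $\boldsymbol x_{r,2}\otimes\dots\otimes\boldsymbol x_{r,k}$ span a space of dimension $\rho$. Over it, the fibers of $Z_0$ are vector spaces of dimension $n(d-\rho)$, and those of $\Gamma$ are vector spaces of dimension $n(M-\rho)$. The difference does not depend on $\rho$, so
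$$\dim Z_0=\dim\Gamma+nd-nM.$$
Projecting $\Gamma$ to $\mathbb S^n$ instead, and using Theorem 3.6, we get
$$\dim\Gamma=\max_g\big(\dim\mathbb Y_g+d(s-g)\big)\le ds+\max_{0\le g\le n}g(M+n-g-d).$$
The last maximum is zero when $d\ge M+n-1$. Hence $\dim Z_0\le d(n+s)-nM$, which is the dimension of the source minus that of the target.

Local fiber dimension is upper semicontinuous, so the same bound holds at all points near the origin. Since $\mathcal H_{\rm CP}$ is homogeneous, it holds at every point. No nonempty fiber can have smaller dimension, and Fact 2.3(a) shows that $\mathcal H_{\rm CP}$ is open. ∎

**Remark 3.8.** The proof, together with Proposition 3.1, shows that the entries of $\mathcal H_{\rm CP}$ form a regular sequence exactly when $d\ge d^\star$. They generate the Lovász–Saks–Schrijver ideal of the complete $k$-partite $k$-uniform hypergraph. For these hypergraphs, this determines over $\mathbb C$ the complete intersection threshold studied in [10, 11].

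### 3.4 Local surjection property, subdifferential chain rule of real additive models

Fact 2.3(a) fails over $\mathbb R$, as $x\mapsto x^2$ shows. We replace it by a maximum principle.

Throughout this subsection, $\phi:\mathbb R^p\to\mathbb R^m$ is harmonic, and its range lies in no affine hyperplane. We write $\operatorname{pr}_I$ for the projection onto the blocks $\boldsymbol\theta_r$ with $r\in I$.

**Lemma 3.9.** *Let $1\le j\le m$. Every nonempty smooth submanifold $Z\subseteq(\mathbb R^p)^j$ on which $\Phi_j$ is constant has codimension at least $j$.*

*Proof.* Assume the claim for all smaller $j$, and suppose that $\operatorname{codim}Z\le j-1$. After shrinking $Z$, we may assume that $\boldsymbol J:=\boldsymbol J_{\Phi_j}$ has constant rank along $Z$ and that every $\operatorname{pr}_I|_Z$ has constant rank.

Let $L$ be a tangent space of $Z$, and let $\varnothing\ne I\subseteq[j]$. The fibers of $\operatorname{pr}_I|_Z$ are submanifolds of $(\mathbb R^p)^{j-|I|}$ on which $\Phi_{j-|I|}$ is constant. Their codimension is at least $j-|I|$, by induction if $I\ne[j]$ and trivially otherwise. Therefore
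$$\operatorname{codim}\operatorname{pr}_I(L)\le|I|-1. \tag{7}$$
In particular, $\operatorname{pr}_{\{1\}}|_Z$ is a submersion.

Since $L\subseteq\ker\boldsymbol J$, we have $\operatorname{rank}\boldsymbol J\le j-1<m$. Thus $\Lambda:=\ker\boldsymbol J^{\mathrm T}$ is a nonzero smooth subbundle of $Z\times\mathbb R^m$. Let $\boldsymbol\lambda$ be a smooth local section. Differentiating $\boldsymbol J^{\mathrm T}\boldsymbol\lambda=\boldsymbol0$ at $\boldsymbol\theta\in Z$ in a direction $\boldsymbol v\in L$ gives
$$\boldsymbol H\boldsymbol v+\boldsymbol J^{\mathrm T}\dot{\boldsymbol\lambda}=\boldsymbol0. \tag{8}$$
Here $\boldsymbol H$ is block diagonal, and its block $\boldsymbol H_r$ is the Hessian of $\langle\boldsymbol\lambda(\boldsymbol\theta),\phi(\cdot)\rangle$ at $\boldsymbol\theta_r$. Since $\boldsymbol J\boldsymbol v=\boldsymbol0$, it follows that $\boldsymbol v^{\mathrm T}\boldsymbol H\boldsymbol v=0$ for all $\boldsymbol v\in L$.

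Suppose $I:=\{r:\boldsymbol H_r\ne\boldsymbol O\}$ is nonempty. Each of these blocks has trace zero, and hence a positive eigenvalue. The quadratic form $\sum_{r\in I}\boldsymbol v_r^{\mathrm T}\boldsymbol H_r\boldsymbol v_r$ is then positive definite on a subspace of dimension $|I|$. It also vanishes on $\operatorname{pr}_I(L)$, which contradicts (7).

Hence $\boldsymbol H=\boldsymbol O$, and (8) shows that derivatives of sections of $\Lambda$ lie in $\Lambda$. The exterior product of a local frame then has all its derivatives proportional to itself, so $\Lambda$ is locally constant. Take a fixed nonzero $\boldsymbol\lambda$ in it. Since $\operatorname{pr}_{\{1\}}|_Z$ is a submersion, the gradient of $\langle\boldsymbol\lambda,\phi\rangle$ vanishes on a nonempty open set. By analyticity this function is constant, contrary to the assumption on the range of $\phi$. ∎

**Theorem 3.10.** *Let $\phi:\mathbb R^p\to\mathbb R^m$ be harmonic, with range contained in no affine hyperplane. If $d\ge m$, then the additive model (2) is locally surjective everywhere and satisfies the chain rule everywhere.*

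*Proof.* By freezing the extra blocks, we may assume $d=m$. Write $\Phi=\Phi_m$, and let $Z=\Phi^{-1}(\bar{\boldsymbol y})$ be a nonempty fiber.

The points of $Z$ at which $\Phi$ is locally surjective form a closed set, because they all have the same image $\bar{\boldsymbol y}$. By Fact 2.3(c), it therefore suffices to treat a point $\bar{\boldsymbol\theta}$ near which $Z$ is a submanifold and every $\operatorname{pr}_I|_Z$ has constant rank. Let $L$ be the tangent space of $Z$ there, and let $\mathcal P$ be the orthogonal projector onto $L^\perp$.

**Step 1: one transversal direction in each block.** Let $T_I$ be the space of vectors supported on the blocks in $I$. Apply Lemma 3.9 to the fiber of $\operatorname{pr}_{[m]\setminus I}|_Z$ through $\bar{\boldsymbol\theta}$, whose tangent space is $L\cap T_I$. This gives
$$\dim\mathcal P(T_I)=\dim T_I-\dim(L\cap T_I)\ge|I|.$$
By Fact 2.3(d), there are $\boldsymbol v_r\in T_{\{r\}}$ such that $\mathcal P\boldsymbol v_1,\dots,\mathcal P\boldsymbol v_m$ are linearly independent. Independence is the nonvanishing of some minor, so such tuples are dense.

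**Step 2: uniformity.** We claim that there is $\eta>0$ with the following property. For every block diagonal matrix $\boldsymbol H$ with symmetric blocks of trace zero, there is an $m$-dimensional subspace $E$ such that
$$\boldsymbol v^{\mathrm T}\boldsymbol H\boldsymbol v\le0\quad\text{and}\quad\|\mathcal P\boldsymbol v\|\ge\eta\|\boldsymbol v\|\qquad\text{for all }\boldsymbol v\in E. \tag{9}$$

Let $\mathcal K$ be the compact set of symmetric $p\times p$ matrices of norm one and nonpositive trace. Each member has a negative eigenvalue. For any $(\boldsymbol H_1,\dots,\boldsymbol H_m)\in\mathcal K^m$, density gives a tuple as in Step 1 with $\boldsymbol v_r^{\mathrm T}\boldsymbol H_r\boldsymbol v_r<0$ for all $r$. The same tuple works for all nearby matrices, so finitely many tuples suffice for all of $\mathcal K^m$. Their spans meet $L$ trivially and hence admit a common $\eta$.

For general $\boldsymbol H$, normalize each nonzero block, and replace each zero block by any member of $\mathcal K$. The span of the corresponding tuple satisfies (9).

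**Step 3: a barrier.** Define
$$b(\boldsymbol\theta):=\|\boldsymbol\theta-\bar{\boldsymbol\theta}\|^2-2\eta^{-2}\|\mathcal P(\boldsymbol\theta-\bar{\boldsymbol\theta})\|^2.$$
On $Z$ we have $\|\mathcal P(\boldsymbol\theta-\bar{\boldsymbol\theta})\|=o(\|\boldsymbol\theta-\bar{\boldsymbol\theta}\|)$. Hence, for every sufficiently small $t>0$, the function $b$ is positive on the intersection of $Z$ with the sphere $\|\boldsymbol\theta-\bar{\boldsymbol\theta}\|=t$.

Fix such a $t$. On the compact part of this sphere where $b\le0$, the function $\|\Phi-\bar{\boldsymbol y}\|$ is bounded away from zero. Thus there are $\varepsilon,\tau>0$ such that $\|\Phi-\bar{\boldsymbol y}\|+\varepsilon b\ge3\tau$ on the whole sphere.

Let $\|\boldsymbol y-\bar{\boldsymbol y}\|\le\tau$. The function $u:=\|\Phi-\boldsymbol y\|+\varepsilon b$ is at most $\tau$ at $\bar{\boldsymbol\theta}$ and at least $2\tau$ on the sphere. It therefore attains its minimum over $\bar{\boldsymbol\theta}+t\mathbb B$ at an interior point $\boldsymbol\theta$.

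Suppose that $\Phi(\boldsymbol\theta)\ne\boldsymbol y$, so that $u$ is smooth near $\boldsymbol\theta$. Put
$$\boldsymbol\lambda:=\frac{\Phi(\boldsymbol\theta)-\boldsymbol y}{\|\Phi(\boldsymbol\theta)-\boldsymbol y\|},\qquad\boldsymbol H:=\nabla^2\langle\boldsymbol\lambda,\Phi\rangle(\boldsymbol\theta),\qquad\boldsymbol J:=\boldsymbol J_\Phi(\boldsymbol\theta).$$
The matrix $\boldsymbol H$ is block diagonal with blocks of trace zero. Take $E$ as in (9). The condition $\boldsymbol J\boldsymbol v\in\mathbb R\boldsymbol\lambda$ consists of $m-1$ linear equations, so some unit vector $\boldsymbol v\in E$ satisfies it. For this vector,
$$\boldsymbol v^{\mathrm T}\nabla^2u(\boldsymbol\theta)\boldsymbol v=\boldsymbol v^{\mathrm T}\boldsymbol H\boldsymbol v+\frac{\|\boldsymbol J\boldsymbol v\|^2-\langle\boldsymbol\lambda,\boldsymbol J\boldsymbol v\rangle^2}{\|\Phi(\boldsymbol\theta)-\boldsymbol y\|}+\varepsilon\big(2-4\eta^{-2}\|\mathcal P\boldsymbol v\|^2\big)\le-2\varepsilon.$$
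This is impossible at an interior minimizer.

Hence $\Phi(\boldsymbol\theta)=\boldsymbol y$, and so $\bar{\boldsymbol y}+\tau\mathbb B\subseteq\Phi(\bar{\boldsymbol\theta}+t\mathbb B)$. The chain rule follows from Proposition 2.2. ∎

### 3.5 Neural extensions

If the unit carries a scalar outer weight, the bound in Theorem 3.10 is exact.

**Corollary 3.11.** *Let $\psi$ be a real multiaffine mapping whose range spans $\mathbb R^m$, and let $\phi(a,\boldsymbol p)=a\,\psi(\boldsymbol p)$. The following are equivalent:*

1. *$d\ge m$;*
2. *$\Phi_d$ is locally surjective everywhere;*
3. *$\Phi_d$ satisfies the chain rule everywhere.*

*Proof.* The unit is harmonic. Its range contains the origin and spans $\mathbb R^m$, so it lies in no affine hyperplane. Thus 1 implies 2 by Theorem 3.10, and 2 implies 3 by Proposition 2.2.

If $d<m$, choose $\boldsymbol p_1,\dots,\boldsymbol p_d$ and $\boldsymbol y$ such that $\psi(\boldsymbol p_1),\dots,\psi(\boldsymbol p_d),\boldsymbol y$ are linearly independent, and set all $a_r=0$. The independence persists nearby, so no nonzero multiple of $\boldsymbol y$ is attained there. The Jacobian at this point is nonzero, and Proposition 2.2 shows that 3 fails. ∎

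**Corollary 3.12.** *Each of the following real models is locally surjective everywhere, and satisfies the chain rule everywhere, under the stated condition. In the last two rows, the lifted samples $\boldsymbol z_1^{(q)},\dots,\boldsymbol z_N^{(q)}$ are assumed linearly independent, with $q=2$ for the neural FM.*

| Model | Sufficient condition | Also necessary |
|---|---|---|
| CP factorization | $d\ge n_1\cdots n_k$ | if $n_1=1$ |
| Generalized MF | $d\ge\lvert\Omega\rvert$ | always |
| FM of any order $q$ | $d\ge N$ | not claimed |
| Neural FM with $H$ neurons | $d\ge HN$ | if $H=1$ |

*Proof.* In each case, the components of the unit are linearly independent multiaffine polynomials without constant term, so Theorem 3.10 applies. Necessity follows from Corollary 3.11. ∎

The last row supplies the local surjectivity that [1, Corollary 3.22] requires in order to compute the Clarke subdifferential of the neural FM training objective.

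**Remark 3.13.** Arbitrary data are handled in the same way. Replace the target by the span of the range of the unit, and restrict the loss to that subspace. The last two rows then hold with $N$ replaced by the rank of the lifted samples.

## 4 Concluding remarks

We have determined the exact latent dimension at which complex CP factorization becomes locally surjective, and satisfies the subdifferential chain rule, at every point. For real additive models with harmonic units, one latent dimension per output suffices. This is exact whenever a multiaffine unit carries a scalar outer weight.

We have not determined the exact threshold for real CP factorization in general. Condition (1) is necessary by Proposition 3.1. It is sufficient when $k=2$ by [3], and when $n_1=1$ by Corollary 3.12. In the remaining formats, Theorem 3.7 shows that under (1) no fiber has excess dimension, so any further obstruction must be specific to the real field. Whether such an obstruction exists is the main question left open here. It would also be useful to extend Theorem 3.6 to tensors with prescribed support, with a view to exact thresholds for partially observed tensors.
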